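# Tensor Matched Subspace Detection with Arbitrary Sampling Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Tensor matched subspace detection has been analyzed separately for random tubes and for random entries. We ask how much the sampling pattern matters. Consider a uniformly random tensor subspace of dimension $r$ with tubes of length $n$, and any fixed set of $m>rn$ entries. For a unitary transform whose entries have equal modulus, we show that the mean residual energy is a fraction $1-(r+\theta)n/m$ of the observed anomaly energy. Here $|\theta|\le2$ over the complex field and $|\theta|\le3$ over the real field, while tubal-sampling has $\theta=0$. Relative accuracy $\varepsilon$ with probability $1-\delta$ needs only $m=n(r+O(\varepsilon^{-2}\log(2/\delta)))$ samples, for every pattern and every tube length. These results follow from bounds on all positive and negative integer moments of the residual under an arbitrary invertible transform. The shift in $r$ needed for the negative moments is optimal within a factor of two. We also obtain a dimension-free inverse-Wishart bound. For real tensors under the discrete Fourier transform (DFT), where conjugate frequencies are dependent, we prove a lower bound on the mean with a constant-factor loss in $r$.

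## I. Introduction

Matched subspace detection tests whether a signal lies in a known subspace [2]. When entries are missing, the test statistic is the energy left after projecting the samples onto the sampled subspace [3]. Li, Liu and Sun [1] extended this test to the transform-based tensor model [4]. They treat tubal-sampling and elementwise-sampling separately, and their elementwise bound requires of order $\mu rn\log(rn/\delta)$ uniformly random entries, where $\mu$ is the coherence. Their simulations favor elementwise-sampling.

These two patterns are extremes, and data can also be lost in bursts or in parts of tubes. Does the residual energy depend on where the samples are, or only on their number and on the energy they capture? We answer this question for a random subspace and an arbitrary fixed pattern.

The main obstacle is that the sampled basis need not be well conditioned. Under tubal-sampling it splits into $n$ independent blocks, so its least singular value tends to zero as $n$ grows with $r$ and $m/n$ fixed. Arguments that bound this singular value, as in [1], [3] or through the sharper inequalities of [5], therefore need $m/n$ to grow with $n$. Resolvent estimates for independent columns [6] concern a nonzero spectral parameter, whereas the residual is a limit at zero.

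The closest earlier result is that of Dereziński, Liang, Liao and Mahoney [7]; see also [8]. It approximates the mean residual projection of identically distributed sub-Gaussian vectors by a ridge resolvent. The relative error is $O(s^{-1/2})$ when the stable rank $s$ exceeds the number of vectors by a fixed factor. Our problem has a different covariance at every frequency, and detection requires control of the lower tail as well as the mean.

In this paper we compare subspaces by inclusion. First, we show that a volume-sampled subspace contains a uniformly random subspace, and is contained in another, with a change of only one or two dimensions. Secondly, we use this to bound the moments of the residual by ridge resolvents, for any number of arbitrary covariances. Finally, we apply the bounds to tensor detection.

Volume sampling was proposed as a proxy for Gaussian designs in [9]. Our coupling starts from the fact that weighting a Wishart matrix by its determinant adds degrees of freedom, which was used for volume sampling in [10]. Our treatment of the volume-sampled model adapts the barrier method of Marcus, Spielman and Srivastava [11] to the successive coefficient extraction of Gurvits [12].

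Section II states the problem, and Section III gives the main theorems. Section IV treats detection, Section V evaluates the bounds on solvable examples, and Section VI concludes. The lemmas are proved in the Appendix.

## II. Notations and Problem Statement

### A. Notations

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$. For integers $p\ge1$, put

$$c=\begin{cases}1,&\mathbb F=\mathbb C,\\2,&\mathbb F=\mathbb R,\end{cases}\qquad b_p=(2p-1)c+1\le 2cp .$$

A standard Gaussian matrix over $\mathbb F$ has independent entries with $\mathbb E|g|^2=1$. A *Haar* subspace is uniformly distributed among the subspaces of its dimension. We write $\det(K|L)$ for the determinant of the compression of $K$ to a subspace $L$, and $a_k$ for the coefficient of $t^k$ in a polynomial $a(t)$. The letters $C,C_0,C_1$ denote absolute constants.

### B. Transform-based Tensor Model

Signals lie in $\mathbb F^{N\times1\times n}$, so $N$ and $n$ are the $n_1$ and $n_3$ of [1]. An invertible matrix $M\in\mathbb F^{n\times n}$ is applied to each tube. Let $\hat x_j\in\mathbb F^N$ be the $j$-th frontal slice of the transform of $\mathcal X$. An $r$-dimensional tensor-column subspace has the form

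$$\mathcal S=\{\mathcal X:\hat x_j\in L_j\text{ for all }j\in[n]\},\qquad \dim L_j=r .$$

We take $L_1,\dots,L_n$ to be independent Haar subspaces. For unitary $M$, this is the subspace generated by a standard Gaussian $N\times r\times n$ tensor. Real tensors with the complex DFT matrix are treated separately in Section III-D.

### C. Problem Formulation

Fix a set $\Omega\subset[N]\times[n]$ of $m$ entries. The signal is $\mathcal T=\mathcal X+\mathcal Y$, where $\mathcal X\in\mathcal S$ is arbitrary and the anomaly $\mathcal Y$ is fixed independently of $\mathcal S$. We test $\mathcal H_0:\mathcal Y=0$ against $\mathcal H_1:\mathcal Y\ne0$.

Let $y=\mathcal Y_\Omega\in\mathbb F^m$, and let $P_\Omega$ be the orthogonal projection onto $\mathcal S_\Omega=\{\mathcal X_\Omega:\mathcal X\in\mathcal S\}$. The residual energy is

$$R=\|\mathcal T_\Omega-P_\Omega\mathcal T_\Omega\|^2=\operatorname{dist}^2(y,\mathcal S_\Omega).$$

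This is the elementwise estimator of [1]. It is also their tubal estimator when $M$ is unitary and $\Omega$ consists of whole tubes. In Section III we assume $y\neq0$.

Some assumption on $\mathcal S$ beyond incoherence is needed. If all $L_j$ equal one generic subspace, the problem separates over frontal slices. A slice with at most $r$ samples is then untested, however large $m$ is.

## III. Residual Energy and Main Theorems

### A. Energy Estimation

Define $V_j:\mathbb F^N\to\mathbb F^m$ by $(V_j\xi)_{(i,k)}=(M^{-1})_{kj}\,\xi_i$, and put $\Sigma_j=V_jV_j^*$. Then

$$R=\operatorname{dist}^2\Big(y,\sum_jV_jL_j\Big).\tag{1}$$

For $t\in(0,\infty)^n$, define the ridge resolvent and its effective dimensions by

$$G(t)=\Big(I+\sum_jt_j\Sigma_j\Big)^{-1},\qquad \mu_j(t)=t_j\operatorname{tr}\big(\Sigma_jG(t)\big).$$

### B. Main Theorem with Arbitrary Transforms

**Theorem 1.** *Let $V_1,\dots,V_n\in\mathbb F^{m\times N}$ be arbitrary, let $R$ be given by (1), and let $p\ge1$ be an integer.*

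*(a) If $\mu_j(t)\ge r+b_p$ for all $j$, then $\mathbb ER^{-p}\le(y^*G(t)y)^{-p}$.*

*(b) If $\mu_j(t)\le r-b_p$ for all $j$, then $\mathbb ER^{p}\le(y^*G(t)y)^{p}$.*

The proof uses two lemmas, for which we introduce some notation. Let $K$ be positive definite on an orthogonal sum $E_1\oplus\dots\oplus E_n\oplus\mathbb Fe$, where $e$ is a unit vector. For subspaces $L_j\subset E_j$ and $L=\bigoplus_jL_j$, put

$$D_0=\det(K|L),\qquad D_1=\det(K|L\oplus\mathbb Fe),$$

$$R_K=\frac{D_1}{D_0}=\min_{u\in L}\,(e+u)^*K(e+u).$$

Let $\mathbb E_k$ denote expectation over independent Haar subspaces $L_j$ of dimension $k$, and define

$$h_k(K)=\frac{\mathbb E_kD_1}{\mathbb E_kD_0},\qquad Z(t,w)=\det\big(I+K(t_1I\oplus\dots\oplus t_nI\oplus w)\big).$$

A function of $(L_1,\dots,L_n)$ is *increasing* if enlarging a subspace never decreases it.

**Lemma 1.** *Let $\varphi$ be bounded, measurable and increasing, and let $D$ be $D_0$ or $D_1$. Then*

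$$\mathbb E_{k-c}\,\varphi\le\frac{\mathbb E_k[D\varphi]}{\mathbb E_kD}\le\mathbb E_{k+c}\,\varphi .$$

*Each inequality holds whenever the dimensions in it lie between $0$ and $\min_j\dim E_j$.*

**Lemma 2.** *Let $0\le k\le\min_j\dim E_j$ and $t\in(0,\infty)^n$. If $t_j\partial_{t_j}\log Z(t,0)\ge k+1$ for all $j$, then*

$$h_k(K)\ge\partial_w\log Z(t,0).$$

*If $t_j\partial_{t_j}\log Z(t,0)\le k-1$ for all $j$, the reverse inequality holds.*

*Proof of Theorem 1.* Let $K$ be the Gram matrix of $[V_1\ \cdots\ V_n\ y]$. Then $R$ is the minimum defining $R_K$, and $Z(t,w)=\det(I+\sum_jt_j\Sigma_j+wyy^*)$. Hence

$$t_j\partial_{t_j}\log Z(t,0)=\mu_j(t),\qquad\partial_w\log Z(t,0)=y^*G(t)y .$$

Suppose first that $K\succ0$. Negative powers of $R$ are bounded and increasing. Apply Lemma 1 with $D_1$, use $D_1=RD_0$, and apply Lemma 1 with $D_0$:

$$\mathbb E_kR^{-q}\le\frac{\mathbb E_{k+c}[D_1R^{-q}]}{\mathbb E_{k+c}D_1}
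=\frac1{h_{k+c}}\frac{\mathbb E_{k+c}[D_0R^{-(q-1)}]}{\mathbb E_{k+c}D_0}
\le\frac{\mathbb E_{k+2c}R^{-(q-1)}}{h_{k+c}} .$$

Positive powers of $R$ are decreasing, so in the same way

$$\mathbb E_kR^{q}\le\frac{\mathbb E_{k-c}[D_0R^{q}]}{\mathbb E_{k-c}D_0}
=h_{k-c}\frac{\mathbb E_{k-c}[D_1R^{q-1}]}{\mathbb E_{k-c}D_1}
\le h_{k-c}\,\mathbb E_{k-2c}R^{q-1}.$$

For $q=1$, the last step of each chain is omitted. Iteration gives

$$\mathbb E_rR^{-p}\le\prod_{i=1}^ph_{r+(2i-1)c}^{-1},\qquad \mathbb E_rR^{p}\le\prod_{i=1}^ph_{r-(2i-1)c}.\tag{2}$$

Under (a), every dimension $k$ used in the first bound satisfies $k+1\le r+b_p\le\mu_j(t)<N$. Under (b), every dimension used in the second satisfies $1\le\mu_j(t)+1\le k\le r$. Thus the dimensions are admissible, and Lemma 2 bounds each factor in (2) as required.

Now let $K$ be singular. The case where all $V_j$ vanish is trivial. Otherwise,

$$\mu_j(st)=t_j\operatorname{tr}\Big(\Sigma_j\Big(s^{-1}I+\sum_it_i\Sigma_i\Big)^{-1}\Big)$$

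increases strictly with $s$ whenever $V_j\ne0$. By continuity, we may therefore assume that the inequalities in the hypothesis are strict. They then hold for $K+\eta I$ with small $\eta>0$. As $\eta\downarrow0$, we have $R_{K+\eta I}\downarrow R$, and the logarithmic derivatives of $Z$ converge. Monotone convergence gives (a), and dominated convergence gives (b). ∎

### C. Main Theorem with Balanced Patterns

Let $M$ be unitary. Then $[V_1\ \cdots\ V_n]$ has orthonormal rows, so

$$\sum_j\Sigma_j=I,\qquad \operatorname{tr}\Sigma_j=\sum_{(i,k)\in\Omega}|M_{jk}|^2 .$$

Call $\Omega$ *balanced* if all these traces equal $\tau=m/n$. There are two main cases.

- If $M$ is *flat*, meaning $|M_{jk}|^2=1/n$, then every pattern is balanced.
- For any unitary $M$, a pattern with equally many samples in each frontal slice is balanced.

The number $\tau$ is the sample size measured in tubes. Define the surplus and the predicted residual by

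$$\gamma=\tau-r,\qquad\lambda=\frac\gamma\tau\|y\|^2=\Big(1-\frac{rn}m\Big)\|y\|^2 .$$

For tubal-sampling with $\gamma>0$, rotation invariance at each frequency gives $\mathbb ER=\lambda$.

**Theorem 2.** *Let $M$ be unitary, let $\Omega$ be balanced, and let $\gamma>0$. Then*

$$|\mathbb ER-\lambda|\le(c+1)\frac nm\|y\|^2 .\tag{3}$$

*For every integer $p\ge1$ with $b_p<\gamma$,*

$$\Big(1-\frac{b_p}\gamma\Big)\lambda\le(\mathbb ER^{-p})^{-1/p}\le(\mathbb ER^p)^{1/p}\le\Big(1+\frac{b_p}\gamma\Big)\lambda .\tag{4}$$

*For $0<\varepsilon<1$,*

$$\mathbb P\big[|R-\lambda|>\varepsilon\lambda\big]\le3\exp\Big(-\frac{\varepsilon^2\gamma}{16c}\Big).\tag{5}$$

*Proof.* Take all $t_j=s$. Then $G=I/(1+s)$ and $\mu_j=s\tau/(1+s)$. Choosing $\mu_j=r+b_p$ in Theorem 1 gives the lower bound in (4). Choosing $\mu_j=r-b_p$ gives the upper bound if $b_p<r$; otherwise that bound follows from $R\le\|y\|^2$. The middle inequality is Jensen's.

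The upper bound did not use $b_p<\gamma$, and the lower bound in (3) is trivial if $b_1\ge\gamma$. So (3) follows by taking $p=1$.

For (5), let $p=\lfloor\varepsilon\gamma/(4c)\rfloor$. If $p\ge1$, then $b_p\le\varepsilon\gamma/2$. By Markov's inequality, the probability is at most

$$\Big(\frac{1-\varepsilon}{1-\varepsilon/2}\Big)^p+\Big(\frac{1+\varepsilon/2}{1+\varepsilon}\Big)^p
\le 2e^{-p\varepsilon/4}\le3e^{-\varepsilon^2\gamma/(16c)} .$$

This chain is also valid when $p=0$. ∎

The negative moments also control the noise in least-squares reconstruction. Let $X=[V_1\Xi_1\ \cdots\ V_n\Xi_n]$, with independent standard Gaussian $N\times r$ matrices $\Xi_j$. This is a sampled generator of $\mathcal S$. Under unit white noise, the least-squares coefficients have error covariance $(X^*X)^{-1}$.

**Corollary 1.** *In the setting of Theorem 2, $X$ has rank $rn$ almost surely if $\gamma>c+1$. If $\gamma>2c+1$, then*

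$$\frac{I}{\gamma+c+2}\preceq\mathbb E(X^*X)^{-1}\preceq\frac{I}{\gamma-2c-1}.$$

*Proof.* Let $d$ be the squared distance from a column $x$ to the span of the other columns. Adding an independent copy of $x$ to those columns can only decrease $d$. Thus (4), with $y=x$, gives

$$\mathbb E[d^{-1}\mid x]\le\frac{\tau}{(\gamma-c-1)\|x\|^2}.$$

In particular $d>0$ almost surely, which proves the rank statement. The covariance of $x$ has eigenvalues $\sigma_i\in[0,1]$ with sum $\tau$, so

$$\mathbb Ee^{-s\|x\|^2}=\prod_i(1+cs\sigma_i)^{-1/c}\le(1+cs)^{-\tau/c}.\tag{6}$$

Integrating over $s>0$ gives $\mathbb E\|x\|^{-2}\le1/(\tau-c)$. Hence $\mathbb Ed^{-1}\le1/(\gamma-2c-1)$.

For the other bound, delete one column from every other block as well. Then (3), with $r-1$ in place of $r$, gives $\mathbb Ed\le\gamma+c+2$, and Jensen's inequality applies.

The diagonal entries of $(X^*X)^{-1}$ are the numbers $d^{-1}$. The off-diagonal entries have mean zero, by sign symmetry of the columns. ∎

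**Remark 1.** The upper bound uses only $\sum_j\Sigma_j\preceq I$ and $\operatorname{tr}\Sigma_j\ge\tau$. With $r=1$, it applies to every real Gaussian matrix with independent centered columns $x_j$. If $\mathbb EXX^*\preceq I$ and $\mathbb E\|x_j\|^2\ge\tau>6$ for all $j$, then $\mathbb E(X^*X)^{-1}\preceq I/(\tau-6)$, whatever the size of $X$.

### D. Results with DFT and DCT

Theorem 2 covers every pattern for complex tensors under the DFT, and for real tensors under a Hadamard transform. For the orthonormal discrete cosine transform (DCT), it covers the balanced patterns. Theorem 1 covers the remaining patterns, and also the non-orthogonal DCT used in [1].

For real tensors under the DFT, the subspace generated by a real standard Gaussian tensor satisfies $L_{-j}=\overline{L_j}$. Theorem 1 does not apply, and we prove a weaker statement.

**Theorem 3.** *For real tensors under the DFT, every pattern satisfies*

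$$\mathbb ER\ge\Big(1-\frac{Crn}m\Big)\|y\|^2 .$$

*Consequently, $\mathbb P[R\le(1-\varepsilon)\|y\|^2]\le Crn/(\varepsilon m)$.*

One more lemma is needed. For $L\subset E_1$, let $K^L$ be the form $v\mapsto\min_{u\in L}(v+u)^*K(v+u)$ on $E_2\oplus\dots\oplus E_n\oplus\mathbb Fe$.

**Lemma 3.** *There is an absolute integer $C_1\ge3$ with the following property. Let $\mathbb F=\mathbb R$ and $k=C_1r\le\min_j\dim E_j$. Let $J$ be an orthogonal map of $E_1$ with $J^2=-I$, and let $L$ be a uniformly random $J$-invariant subspace of real dimension $2r$. Then $\mathbb E\,h_k(K^L)\ge h_k(K)$.*

*Proof of Theorem 3.* Combine each pair of distinct conjugate frequencies into one real block $\mathbb C^N\cong\mathbb R^{2N}$, with $J$ equal to multiplication by $i$. The one or two self-conjugate frequencies give ordinary real blocks. The subspaces in different blocks are independent. In orthonormal real coordinates, $\sum_j\Sigma_j=I$, and each trace is $\tau$ or $2\tau$.

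Let $k=C_1r$. We may assume $\tau>k+1$. Choose $s$ with $s\tau/(1+s)>k+1$, and perturb the Gram matrix $K$ as in Theorem 1. Every block has dimension greater than $k$.

Apply Lemma 3 to the paired blocks in turn. The remaining form $K'$ satisfies $\mathbb Eh_k(K')\ge h_k(K)$. For the ordinary blocks, Lemma 1 gives

$$\mathbb E_rR_{K'}\ge\mathbb E_{k-2}R_{K'}\ge h_k(K').$$

Apply Lemma 2 with all $t_j=s$ and remove the perturbation. This yields $\mathbb ER\ge\|y\|^2/(1+s)$. Letting $s\tau/(1+s)\downarrow k+1$ proves the first claim. The second is Markov's inequality for $\|y\|^2-R\ge0$. ∎

## IV. Matched Subspace Detection

In this section, $M$ is unitary over $\mathbb F$, the pattern is balanced, and $\gamma>c+1$.

### A. Detection with Noiseless Data

The test rejects $\mathcal H_0$ when $R>0$, and has no false alarms. By (4), it detects each anomaly with $y\ne0$ almost surely.

### B. Detection with Noisy Data

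Add independent standard Gaussian noise $z$ to the samples. Given $\mathcal S$, the statistic

$$\frac2c\,\|(I-P_\Omega)(\mathcal T_\Omega+z)\|^2$$

is noncentral chi-squared with noncentrality $2R/c$. By Corollary 1, it has $\nu=2(m-rn)/c$ degrees of freedom. The threshold $\eta$ for a prescribed false alarm rate is therefore the same for all patterns of size $m$.

Let $\pi(u)=\mathbb P[\chi^2_\nu(2u/c)>\eta]$. This function is increasing, and the detection probability is $P_D=\mathbb E\pi(R)$. Hence (5) gives the following.

**Corollary 2.** *Let $0<\varepsilon,\delta<1$ and $m\ge n\big(r+16c\,\varepsilon^{-2}\log(3/\delta)\big)$. Then*

$$\pi\big((1-\varepsilon)\lambda\big)-\delta\le P_D\le\pi\big((1+\varepsilon)\lambda\big)+\delta .$$

Both bounds depend on the pattern only through $m$ and $\|y\|$. The fixed-size comparisons in [1] use $r=10$ and $m=11n$, so $\gamma=1$, which is outside this range. In the model of Theorem 2, and at equal observed energy, any advantage of one pattern disappears as $\gamma$ grows, uniformly in $N$, $n$ and $r$.

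## V. Performance Evaluation

Three exactly solvable patterns show how far the bounds could be improved.

### A. Tubal-sampling

Let $M$ be unitary, sample $\tau>r$ whole tubes, and let $\mathcal Y$ occupy one frequency. Then $R/\|y\|^2$ has the $\operatorname{Beta}(\gamma/c,r/c)$ distribution, so $\mathbb ER^{-p}=\infty$ when $\gamma=cp$. On the other hand, $\mu_j(t)\to\tau$ as $t\to\infty$. Thus Theorem 1(a) fails with any shift smaller than $cp$, while it holds with $b_p\le2cp$.

As $r\to\infty$ with $\gamma$ fixed, $R/\lambda$ converges to a gamma variable with mean one and shape $\gamma/c$. The order $\varepsilon^2\gamma$ of the exponent in (5) is therefore optimal.

### B. Tubal-sampling with One Additional Entry

Let $M$ be a real Hadamard transform. Sample $r+2$ whole tubes and one further entry, and put the anomaly at that entry. The rank-one inverse formula gives

$$\frac{R}{\|y\|^2}=\Big(1+\frac1n\sum_jg_j^*W_j^{-1}g_j\Big)^{-1}.$$

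Here the $g_j\in\mathbb R^r$ are standard Gaussian, the $W_j$ are Wishart with $r+2$ degrees of freedom, and all are independent. Since $\mathbb EW_j^{-1}=I$, the ratio tends to $1/(r+1)$ as $n\to\infty$, whereas $\lambda/\|y\|^2\to2/(r+2)$. For large $r$, the difference is almost $n/m$. So the error term in (3) has the right order.

### C. One Frontal Slice under the DCT

Let $M$ be the orthonormal DCT-II with $n$ odd, and take all $m>rn$ samples from the middle frontal slice. Exactly $(n+1)/2$ entries of the corresponding column of $M$ are nonzero. Hence $\mathcal S_\Omega$ is a Haar subspace of dimension $r(n+1)/2$, and

$$\mathbb ER=\Big(1-\frac{r(n+1)}{2m}\Big)\|y\|^2 .$$

Without balance, the pattern can thus change the leading term.

## VI. Conclusion

Under a flat transform with independent frequencies, every sampling pattern has the mean residual energy of tubal-sampling, up to a change of two or three in $r$. The surplus needed for concentration, measured in tubes, is independent of all dimensions. The statements hold for each fixed pattern and anomaly, with probability taken over the subspace.

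Two gaps remain. The best shift for the $p$-th negative moment lies between $cp$ and $b_p$. For real tensors under the DFT, we have not shown that $Cr$ can be replaced by $r+O(1)$.

## References

[1] C. Li, X.-Y. Liu and Y. Sun, "Tensor matched subspace detection," arXiv:1710.08308, 2017.

[2] L. Scharf and B. Friedlander, "Matched subspace detectors," *IEEE Trans. Signal Process.*, vol. 42, 1994.

[3] L. Balzano, B. Recht and R. Nowak, "High-dimensional matched subspace detection when data are missing," *IEEE ISIT*, 2010.

[4] E. Kernfeld, M. Kilmer and S. Aeron, "Tensor-tensor products with invertible linear transforms," *Linear Algebra Appl.*, vol. 485, 2015.

[5] A. S. Bandeira, M. T. Boedihardjo and R. van Handel, "Matrix concentration inequalities and free probability," *Invent. Math.*, vol. 234, 2023.

[6] C. Louart, "Resolvent convergence under heterogeneous second-moment profiles and quadratic-form control," arXiv:2109.02644.

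[7] M. Dereziński, F. Liang, Z. Liao and M. W. Mahoney, "Precise expressions for random projections: Low-rank approximation and randomized Newton," arXiv:2006.10653.

[8] M. Dereziński and E. Rebrova, "Sharp analysis of sketch-and-project methods via a connection to randomized singular value decomposition," arXiv:2208.09585.

[9] M. Dereziński, F. Liang and M. W. Mahoney, "Exact expressions for double descent and implicit regularization via surrogate random design," *NeurIPS*, 2020.

[10] M. Dereziński, M. K. Warmuth and D. Hsu, "Correcting the bias in least squares regression with volume-rescaled sampling," *AISTATS*, 2019.

[11] A. W. Marcus, D. A. Spielman and N. Srivastava, "Interlacing families II: Mixed characteristic polynomials and the Kadison–Singer problem," *Ann. of Math.*, vol. 182, 2015.

[12] L. Gurvits, "Van der Waerden/Schrijver–Valiant like conjectures and stable (aka hyperbolic) homogeneous polynomials: One theorem for all," *Electron. J. Combin.*, vol. 15, 2008.

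[13] J. Borcea, P. Brändén and T. M. Liggett, "Negative dependence and the geometry of polynomials," *J. Amer. Math. Soc.*, vol. 22, 2009.

[14] P. Brändén, "Polynomials with the half-plane property and matroid theory," *Adv. Math.*, vol. 216, 2007.

[15] J. N. Darroch, "On the distribution of the number of successes in independent trials," *Ann. Math. Statist.*, vol. 35, 1964.

## Appendix: Proof of Lemmas

A real polynomial is *stable* if it has no zero at which all variables have positive imaginary part. We use the following known facts.

- **(F1)** For Hermitian $K\succeq0$, the polynomial $\det(I+K\operatorname{diag}z)$ is stable. Identifying variables, differentiating, or fixing a variable at a real value gives a stable or zero polynomial [13]. So does extracting a coefficient.
- **(F2)** If $P$ is stable and multiaffine, then $\partial_iP\,\partial_jP\ge P\,\partial_i\partial_jP$ at every real point [14].
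- **(F3)** A sum of independent Bernoulli variables is unimodal, and each mode is within one of the mean [15].

We first record a one-variable consequence.

**Lemma 4.** *Let $P(t,z)$ be stable with nonnegative coefficients, and let $z_0\ge0$. Put $a(t)=P(t,z_0)$ and $b(t)=\partial_zP(t,z_0)$, and assume $a(0)>0$. Then the zeros $-\alpha_i$ of $a$ are negative, and*

$$\frac{b(t)}{a(t)}=\kappa_0+\sum_i\frac{\kappa_i}{t+\alpha_i},\qquad\kappa_0,\kappa_i\ge0 .\tag{7}$$

*Let $t>0$, $\mu=ta'(t)/a(t)$ and $0\le k\le\deg a$. If $\mu\ge k+1$, then $b_k/a_k\ge b(t)/a(t)$. If $\mu\le k-1$, the reverse inequality holds.*

*Proof.* By (F1), $a$ has only real zeros. They are negative because $a>0$ on $[0,\infty)$.

For $\operatorname{Im}t>0$, factoring $P$ in $z$ shows that $\operatorname{Im}(\partial_zP/P)\le0$ when $\operatorname{Im}z>0$. Letting $z\to z_0$ gives $\operatorname{Im}(b/a)\le0$ in the upper half-plane. A real rational function with this property has simple poles with nonnegative residues, and its polynomial part is affine with nonpositive slope. Since $b/a\ge0$ on $(0,\infty)$, we obtain (7).

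By (7), it suffices to treat $b=u$, where $u=a/(t+\alpha_i)$. We have $a_k=\alpha_iu_k+u_{k-1}$. Thus $u_k/a_k-1/(t+\alpha_i)$ has the sign of $tu_k-u_{k-1}$.

The numbers $u_\ell t^\ell/u(t)$ form the law of a sum of independent Bernoulli variables, with mean in $(\mu-1,\mu)$. By (F3), all its modes are at least $k$ in the first case, and at most $k-1$ in the second. Unimodality gives the required sign. ∎

*Proof of Lemma 1.* We begin with one block $\mathbb F^N$. For subspaces $A,L$ of dimension $k$ with orthonormal bases $U_A,U_L$, put $D_A(L)=|\det(U_A^*U_L)|^2$. Let $L'$ have density proportional to $D_A$ with respect to Haar measure. We construct a Haar subspace of dimension $k-c$ inside $L'$.

Take $A=\mathbb F^k\oplus0$. Let $X=\binom{X_1}{X_2}$ be an $N\times k$ standard Gaussian matrix whose law is reweighted by $|\det X_1|^2$, where $X_1$ is square. We have

$$|\det X_1|^2=\det(X^*X)\,D_A(\operatorname{span}X).$$

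The Gram matrix of a standard Gaussian matrix is independent of its span. Hence $\operatorname{span}X$ has the law of $L'$.

The Wishart density with $\nu$ degrees of freedom is proportional to $(\det S)^{(\nu-k+1)/c-1}e^{-\operatorname{tr}S/c}$. Multiplying it by $\det S$ raises $\nu$ by $c$. The law of $X_1$ is also invariant under left multiplication by unitary matrices over $\mathbb F$. We may therefore realize it as

$$X_1=O\,(Y_1^*Y_1+Y_2^*Y_2)^{1/2}.$$

Here $Y_1$ is $k\times k$ and $Y_2$ is $c\times k$, both are standard Gaussian, and $O$ is Haar unitary over $\mathbb F$. The matrices $Y_1,Y_2,O,X_2$ are independent.

Let $B$ be an orthonormal basis of $\ker Y_2$, chosen as a measurable function of $Y_2$. Given $Y_2$, the matrices $Y_1B$ and $X_2B$ are independent and standard Gaussian. The matrices $X_1B$ and $Y_1B$ have the same size and the same Gram matrix. Because $O$ is Haar, $X_1B$ has the conditional law of $OY_1B$, which is standard Gaussian. Thus $XB$ is a standard Gaussian $N\times(k-c)$ matrix. Its span is Haar and lies in $L'$.

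Complementary minors of a unitary matrix have equal modulus, so $D_A(L)=D_{A^\perp}(L^\perp)$. Applying the construction to $L'^\perp$ gives a Haar subspace of dimension $k+c$ containing $L'$. For increasing $\varphi$, we conclude that

$$\mathbb E_kD_A\cdot\mathbb E_{k-c}\varphi\le\mathbb E_k[D_A\varphi]\le\mathbb E_kD_A\cdot\mathbb E_{k+c}\varphi .\tag{8}$$

Now consider $n$ blocks, and fix all subspaces except $L_j$. By the Schur complement formula, $D$ is a positive constant times $\det(K'|L_j)$ for some $K'\succ0$. Diagonalizing $K'$ and using Cauchy–Binet expresses this as a nonnegative combination of functions $D_A(L_j)$. Hence (8) holds for $D$ in each block separately.

Let $\varphi_j(L_1,\dots,L_j)$ be the average of $\varphi$ over Haar subspaces of dimension $k-c$ in blocks $j+1,\dots,n$. It is increasing. By (8) in block $j$ and Fubini's theorem,

$$\mathbb E_k[D\varphi_j]\ge\mathbb E_k[D\varphi_{j-1}].$$

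Chaining these inequalities proves the lower bound. Averaging over dimension $k+c$ instead proves the upper bound. ∎

*Proof of Lemma 2.* The coefficient of $(t_1\cdots t_n)^k$ in $Z$ is the sum of $D_0+wD_1$ over all tuples of coordinate subspaces of dimension $k$. It is unchanged by unitary changes of basis within the blocks. Averaging over these changes shows that it is a positive multiple of $1+wh_k(K)$.

Let $Z^{(j)}$ be the coefficient of $(t_1\cdots t_j)^k$ in $Z$. It is stable by (F1). It has nonnegative coefficients and a positive constant term, since $K\succ0$. All logarithmic derivatives below are evaluated at the given $t$ and at $w=0$.

Under the first hypothesis, we claim that $\partial_v\log Z^{(j)}\ge\partial_v\log Z$ for every remaining variable $v$. Suppose this holds for $j-1$. Then $t_j\partial_{t_j}\log Z^{(j-1)}\ge k+1$. Lemma 4 in the variables $(t_j,v)$, with the others fixed, gives

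$$\partial_v\log Z^{(j)}\ge\partial_v\log Z^{(j-1)} .$$

This proves the claim. Taking $j=n$ and $v=w$ gives the first assertion. Under the second hypothesis, the same induction holds with the inequalities reversed and $k-1$ in place of $k+1$. ∎

*Proof of Lemma 3.* For Hermitian $T$ on the complexification of $E_1$, let $\Phi(T,w)$ be the coefficient of $(t_2\cdots t_n)^k$ in $\det(I+K(T\oplus t_2I\oplus\dots\oplus t_nI\oplus w))$. Write

$$\Phi(tI,w)=a(t)\big(1+wh(t)\big),\qquad\mu(t)=ta'(t)/a(t).$$

In any orthonormal basis, $\Phi(\operatorname{diag}z,w)$ is stable and multiaffine, with positive coefficients. Normalizing its monomials at $z_i=t$, $w=0$ defines a random subset of that basis. Let $\Gamma(x)$ be the probability that this subset contains $x$, and $\Gamma(x\wedge x')$ the probability that it contains both $x$ and $x'$.

Expansion in principal minors of the other blocks shows that $\Phi(T,0)$ is a positive combination of determinants $\det(I+BT)$, with $B$ real and positive definite. The two probabilities are therefore values of real positive semidefinite forms. These forms are averages of $Q=tB(I+tB)^{-1}$ and of $\wedge^2Q$. We use the same notation for their values on vectors of any length. On vectors, $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma=\mu$.

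A superscript $x$ denotes the same quantity after replacing $K$ by its Schur complement with respect to $x$. This amounts to conditioning the subset to contain $x$. By (F2), $\Gamma^x\preceq\Gamma$ on $x^\perp$, and $h^x\le h$.

For a unit vector $x$, write $\Phi(tI+zxx^*,0)=a(t)+zb(t)$. Here $b$ is proportional to $a^x$, and $tb/a$ is nondecreasing by (7). Taking its logarithmic derivative gives

$$\mu^x\ge\mu-1 .\tag{9}$$

*Step 1: the effect of two vectors.* For orthonormal $x,x'$, put

$$H(x)=\Gamma(x)(h-h^x),\qquad H_2=\Gamma(x\wedge x')(h-h^{x,x'}).$$

At general $w$, the ratios defining the two probabilities become $\Gamma(x)-vH(x)$ and $\Gamma(x\wedge x')-vH_2$, where $v=w/(1+wh)$. Differentiating at $w=0$ shows that $H$ extends to a positive semidefinite form with trace $-th'(t)$. By (F2),

$$\big(\Gamma(x)-vH(x)\big)\big(\Gamma(x')-vH(x')\big)\ge\Gamma(x\wedge x')-vH_2\qquad\text{for all }v\in\mathbb R .$$

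The discriminant condition for this quadratic, followed by the arithmetic–geometric mean inequality, yields

$$H_2\le2\big(H(x)\Gamma(x')+H(x')\Gamma(x)\big).\tag{10}$$

*Step 2: a negative moment.* Let $x$ be standard Gaussian in $E_1$. We show that, for $\mu\ge50$,

$$\mathbb E\,\Gamma(x\wedge Jx)^{-2}\le C\mu^{-4}.\tag{11}$$

Let $f,g$ be independent copies of $x$. The vectors $x_\pm=(f\pm g)/\sqrt2$ are also independent copies, and

$$x_+\wedge Jx_+-x_-\wedge Jx_-=f\wedge Jg+g\wedge Jf=:W(f).$$

Hence, for $s>0$,

$$\big(\mathbb Ee^{-s\Gamma(x\wedge Jx)}\big)^2\le\mathbb Ee^{-s\Gamma(W(f))/2}.$$

Put $\zeta=f+iJf$ and $\xi=g-iJg$. Then $\zeta\wedge\xi=W(Jf)-iW(f)$. Since $\Gamma$ is real,

$$\Gamma(\zeta\wedge\xi)=\Gamma(W(f))+\Gamma(W(Jf)).$$

Given $g$, let $S$ be the matrix of the form $f\mapsto\Gamma(W(f))$. We have $\det(I+s(S+J^*SJ))\le\det(I+sS)^2$. Gaussian integration in $f$, followed by Jensen's inequality in $g$, gives

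$$\mathbb Ee^{-s\Gamma(x\wedge Jx)}\le\big(\mathbb Ee^{-s\Gamma(\zeta\wedge\xi)/2}\big)^{1/4}.\tag{12}$$

The vectors $\zeta/2$ and $\xi/2$ are independent standard complex Gaussians in the two orthogonal eigenspaces of $J$. Moreover, $\Gamma(\zeta\wedge\xi)=\Gamma(\xi)\Gamma^\xi(\zeta)$.

Since $\Gamma$ is real, it has trace $\mu/2$ on each eigenspace. By (9) and $\Gamma^\xi\preceq\Gamma$, the form $\Gamma^\xi$ has trace at least $\mu/2-1$ on the eigenspace containing $\zeta$. Integrating (6) against $s^{11}$, first for $\zeta$ and then for $\xi$, shows that $\mathbb E\Gamma(\zeta\wedge\xi)^{-12}\le C\mu^{-24}$.

The right side of (12) is therefore at most $\min\{1,C(s\mu^2)^{-3}\}$. Multiplying by $s$ and integrating proves (11).

Now apply (10) to $x/\|x\|$ and $Jx/\|x\|$, and divide by their joint inclusion probability. The powers of $\|x\|$ cancel. The $L^4$ norm of a positive semidefinite Gaussian quadratic form is at most a constant times its trace. Hölder's inequality and (11) give

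$$\mathbb E\,h^{x,Jx}(t)\ge h(t)-C_0\,\frac{t|h'(t)|}{\mu(t)}\qquad\text{whenever }\mu(t)\ge C_0 .\tag{13}$$

*Step 3: iteration.* Suppose $\mu(t)\ge4C_0$, and choose $t'<t$ with $\mu(t')=\mu(t)-2C_0$. The function $\mu(t)=\sum_it/(t+\alpha_i)$ is concave and vanishes at zero. Thus

$$1-\frac{t'}t\ge\frac{2C_0}{\mu(t)}\ge\frac{C_0}{\mu(t')}.$$

The function $h$ has the form (7). Term by term, this gives $h(t')-h(t)\ge(1-t'/t)\,t'|h'(t')|$. By (13) and two applications of (9),

$$\mathbb E\,h^{x,Jx}(t')\ge h(t),\qquad\mu^{x,Jx}(t')\ge\mu(t)-2C_0-2 .$$

Choose $C_1\ge6C_0+3$, and start at the point $t_0$ where $\mu(t_0)=k-1$. The step can then be repeated $r$ times, each time in the orthogonal complement of the preceding pairs. These pairs span a uniformly random $J$-invariant subspace $L$.

Let $h^L$ and $t_r$ be the final function and evaluation point. The function $h^L$ is nonincreasing, and $h^L(0)=h_k(K^L)$. Therefore

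$$\mathbb E\,h_k(K^L)\ge\mathbb E\,h^L(t_r)\ge h(t_0)\ge h_k(K),$$

where the last inequality is Lemma 4. ∎
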